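\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pg}{p_{\mathrm{guess}}}

\title{Quantum Subentropy: The Sharp Guessing Bound and\\
Subadditivity from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional subentropy of a finite-dimensional classical--quantum state is
bounded by a sharp function of the minimum discrimination error and the number
of labels, as Patil recently showed. We give a short proof of this theorem and
of the subadditivity of subentropy in finite dimensions, with all equality
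cases, starting from the spectral definition. Each label receives an
independent Gaussian vector. Merging two labels replaces their vectors by their
sum or, equally well, by their difference. The parallelogram law and concavity
of Shannon entropy then compare conditional subentropy with the subentropy of
measurement posteriors. Equality is decided by substituting one pair of
vectors. The argument needs neither the Gram matrix nor the convexity theorem
for pinching on which the earlier proof of the sharp bound depends.
\end{abstract}

\section{Introduction}

\subsection{Subentropy and the guessing problem}

A receiver is given the state $\rho_x$ with probability $p_x$ and must guess
$x$ from a measurement. Subentropy limits the receiver's success in terms of
two spectra, those of the average signal and of the joint state of label and
signal.

Jozsa, Robb, and Wootters \cite{jrw} identified subentropy as the least
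accessible information among pure ensembles with a given average. Datta,
Dorlas, Jozsa, and Benatti \cite{ddjb} conjectured that it is subadditive, and
that its conditional version is at most the conditional min-entropy on
classical--quantum states. Patil \cite{patil} proved both conjectures,
sharpened the second to an optimal bound, and found the equality cases.
Zhang, Zhang, and Ma \cite{zzm} proved subadditivity, with its equality cases,
for the Nichols--Wootters family, which contains subentropy. As reported in
\cite{patil}, a Lean development of the Omega Institute also contains
subadditivity and the linear form of the guessing bound.

This paper gives a simpler proof of the two main theorems of \cite{patil}.
The statements are unchanged.

\subsection{Definitions and the two theorems}

All spaces are finite-dimensional, all alphabets are finite, and $\log$ is the
natural logarithm. A state $\rho$ with distinct positive eigenvalues
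$\lambda_1,\dots,\lambda_d$ has subentropy
\begin{equation}\label{eq:def}
 Q(\rho)=-\sum_{i=1}^d
 \frac{\lambda_i^d\log\lambda_i}{\prod_{j\ne i}(\lambda_i-\lambda_j)},
\end{equation}
and $Q$ extends continuously to all states. Probability vectors are identified
with diagonal states.

We describe an ensemble with $n$ labels by the operators $A_x=p_x\rho_x$ on a
system $B$. Its joint and average states are $\rho_{XB}=\bigoplus_xA_x$ and
$\rho_B=\sum_xA_x$. Put
\[
 Q(X|B)=Q(\rho_{XB})-Q(\rho_B),\qquad
 \pg=\max_{\{E_x\}}\sum_x\Tr(E_xA_x),\qquad e=1-\pg,
\]
where $\{E_x\}$ ranges over positive operator-valued measures (POVMs). For
$n\ge2$ and $0\le u\le1$, let
\[
 v_n(u)=\Bigl(1-u,\frac{u}{n-1},\dots,\frac{u}{n-1}\Bigr),\qquad
 \Phi_n(u)=Q(v_n(u)).
\]

\begin{theorem}[Sharp guessing bound \cite{patil}]\label{thm:guess}
An ensemble with one label has $e=Q(X|B)=0$. An ensemble with $n\ge2$ labels
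has $0\le e\le1-1/n$ and
\begin{equation}\label{eq:guess}
 0\le Q(X|B)\le\Phi_n(e)\le e\le-\log\pg .
\end{equation}
For $n\ge2$, the following also hold.
\begin{enumerate}
\item[(i)] Each $e\in[0,1-1/n]$ is the error of an ensemble with $n$ labels
and $Q(X|B)=\Phi_n(e)$.
\item[(ii)] When $e>0$, we have $Q(X|B)=\Phi_n(e)$ if and only if the signals
all equal one pure state and $p$ is a permutation of $v_n(e)$.
\item[(iii)] The conditions $Q(X|B)=0$ and $e=0$ are each equivalent to
pairwise orthogonality of the supports of the $A_x$.
\item[(iv)] When $e>0$, we have $\Phi_n(e)<e$. However, no $\alpha<1$
satisfies $Q(X|B)\le\alpha e$ for all ensembles.
\end{enumerate}
\end{theorem}

\begin{theorem}[Subadditivity \cite{patil,zzm}]\label{thm:sa}
For a bipartite state $\rho_{AB}$ with marginals $\rho_A$ and $\rho_B$,
\[
 Q(\rho_{AB})\le Q(\rho_A)+Q(\rho_B),
\]
with equality if and only if $\rho_A$ or $\rho_B$ is pure.
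\end{theorem}

\subsection{Proof strategy and relation to earlier proofs}

As in \cite{patil}, both theorems are deduced from one comparison:
conditional subentropy is at most the average subentropy of the posteriors of
a measurement. The difficulty lies in this comparison and its equality
condition.

Patil obtains it by writing $Q(X|B)$ as the gain in subentropy when a Gram
matrix is pinched to its diagonal blocks. A phase average, with an
integrability estimate for singular states, identifies the gain as a relative
entropy between two tilted Gaussian measures. Joint convexity makes the gain
convex, and a further lemma classifies the pure decompositions for which that
convexity is tight \cite[Sections 3.1--3.2]{patil}. The proof of subadditivity
in \cite{zzm} also uses a Gram matrix and convexity of the pinching gain.

We instead fix the measurement and merge the labels two at a time. Give each
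label an independent Gaussian vector $\xi_x$ with covariance $A_x$. Up to a
term that merging does not affect, the deficit in the comparison is the
expected Shannon entropy of the intensities that these vectors produce at the
measurement outcomes. Both $\xi_1+\xi_2$ and $\xi_1-\xi_2$ represent the merged
label. By the parallelogram law, the original intensities are the midpoint of
these two versions of the merged intensities. Hence merging cannot increase
the deficit, which is zero when one label remains. The same midpoint identity
gives $Q(X|B)\ge0$ and both equality conditions.

Several ingredients come from earlier work, although we prove each one that we
use. The Gaussian formula in Lemma~\ref{lem:gauss} is a form of the random
measurement formula \cite{jrw,ddjb} and appears in \cite{ms,patil}. With one
label, Lemma~\ref{lem:entropy} restates the fact that a complete measurement
extracts information $Q(\rho)$ from the Scrooge ensemble \cite{jrw}. The
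closest use of a Gaussian average of Shannon quantities is in \cite{zzm}, where
the subadditivity gap of a locally pinched state is written as an averaged
mutual information in order to bound it quantitatively. Merging occurs, for
classical tables, in Patil's second proof of subadditivity, where it rests on a
polynomial certificate of degree eight \cite[Section 5.1]{patil}. Testing
equality where a linear form vanishes is also a device from \cite{patil}.
Finally, the deductions in Sections~\ref{sec:guess} and~\ref{sec:sa} are
shortened versions of Patil's. They use the classical Fano averaging argument,
and the extremal vector and tangent bound of \cite[Proposition 4]{ddjb}.

Section~\ref{sec:rep} derives the two Gaussian identities.
Section~\ref{sec:main} proves the comparison and then the theorems.

\section{Gaussian representations}\label{sec:rep}

Let $\eta(t)=-t\log t$, with $\eta(0)=0$. This function is strictly concave on
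$[0,\infty)$, and
\begin{equation}\label{eq:eta}
 \eta(st)=s\eta(t)+t\eta(s),\qquad |\eta(t)|\le1+t^2 .
\end{equation}
The bound makes $\eta$ of any nonnegative Gaussian quadratic form integrable.
Let $Z,Z_1,Z_2,\dots$ be independent exponential variables of mean one, and put
$c=\E\eta(Z)$. The value of $c$ will not matter.

For a positive semidefinite matrix $M$, write $\xi\sim N(M)$ if $\xi$ has the
law of $M^{1/2}g$, where $g$ is a standard circular complex Gaussian vector.
The support of this law is the subspace $\supp M$, the range of $M$. If $M$ has
eigenvalues $\lambda_i$, then $\|\xi\|^2$ has the law of $\sum_i\lambda_iZ_i$.

\begin{lemma}[Gaussian formula]\label{lem:gauss}
If $\rho$ is a state, $s>0$, and $\xi\sim N(s\rho)$, then
\begin{equation}\label{eq:gauss}
 \E\eta(\|\xi\|^2)=sQ(\rho)+\eta(s)+cs .
\end{equation}
Consequently $Q$ ignores zero eigenvalues, vanishes on pure states, and is
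strictly concave.
\end{lemma}

\begin{proof}
By \eqref{eq:eta} it suffices to take $s=1$. For distinct positive eigenvalues,
the Laplace transform of $T=\sum_i\lambda_iZ_i$ has the partial fraction
expansion
\[
 \prod_i\frac1{1+t\lambda_i}=\sum_i\frac{w_i}{1+t\lambda_i},\qquad
 w_i=\prod_{j\ne i}\frac{\lambda_i}{\lambda_i-\lambda_j}.
\]
So the law of $T$ is the linear combination of the laws of $\lambda_iZ$ with
coefficients $w_i$. In particular $\sum_iw_i\lambda_i=\E T=1$, and
\eqref{eq:eta} and \eqref{eq:def} give
\[
 \E\eta(T)=\sum_iw_i\bigl(\eta(\lambda_i)+c\lambda_i\bigr)=Q(\rho)+c .
\]
Dominated convergence extends this to every spectrum, and the first two
consequences are immediate. Strict concavity follows from
$Q(\rho)=\E\eta(g^*\rho g)-c$, because the quadratic forms of distinct states
differ on a nonempty open set.
\end{proof}

Now fix an ensemble. We restrict $B$ to $\supp\rho_B$, which changes neither
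the subentropies nor $\pg$. A \emph{rank-one measurement} is a finite family of
nonzero vectors $f_y$ with $\sum_yf_yf_y^*=I$. Its outcome probabilities and
posteriors are
\[
 q_y=f_y^*\rho_Bf_y>0,\qquad b^y_x=f_y^*A_xf_y/q_y .
\]
Take independent vectors $\xi_x\sim N(A_x)$, and define the random vector of
intensities $R=(R_y)_y$ by
\begin{equation}\label{eq:R}
 R_y=\sum_x|f_y^*\xi_x|^2 .
\end{equation}
For a nonnegative vector $r$, put
\[
 |r|=\sum_yr_y,\qquad H(r)=\sum_y\eta(r_y)-\eta(|r|).
\]
Thus $H(0)=0$, and otherwise $H(r)$ is $|r|$ times the Shannon entropy of
$r/|r|$.

\begin{lemma}[Entropy of the intensities]\label{lem:entropy}
For every ensemble and rank-one measurement,
\begin{equation}\label{eq:entropy}
 \E\eta(|R|)=Q(\rho_{XB})+c,\qquad
 \E H(R)=H(q)+\sum_yq_yQ(b^y)-Q(\rho_{XB}).
\end{equation}
\end{lemma}

\begin{proof}
The total $|R|=\sum_x\|\xi_x\|^2$ is the squared norm of
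$(\xi_x)_x\sim N(\rho_{XB})$, so \eqref{eq:gauss} gives the first identity.
Likewise $R_y$ is the squared norm of $(f_y^*\xi_x)_x\sim N(q_y\diag b^y)$, so
$\E\eta(R_y)=q_yQ(b^y)+\eta(q_y)+cq_y$. Sum over $y$ and subtract the first
identity.
\end{proof}

\section{Merging labels, guessing, and subadditivity}\label{sec:main}

\subsection{The posterior comparison by merging labels}

For nonnegative vectors $r$ and $r'$,
\begin{equation}\label{eq:mid}
 H\Bigl(\frac{r+r'}2\Bigr)\ge\frac{H(r)+H(r')}2,
 \quad\text{with equality only if $r,r'$ are linearly dependent.}
\end{equation}
This is trivial if either vector is zero. Otherwise it is strict concavity of
Shannon entropy, applied to $r/|r|$ and $r'/|r'|$ with weights proportional to
$|r|$ and $|r'|$.

\begin{proposition}[Posterior comparison]\label{prop:compare}
For every ensemble and rank-one measurement,
\begin{equation}\label{eq:compare}
 0\le Q(X|B)\le\sum_yq_yQ(b^y).
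\end{equation}
The left inequality is an equality if and only if the supports of the $A_x$ are
pairwise orthogonal. If the right inequality is an equality, and two distinct
labels $x,z$ have $b^y_xb^y_z>0$ for some $y$, then $\rho_x$ and $\rho_z$ are
the same pure state.
\end{proposition}

\begin{proof}
Let $\delta=\sum_yq_yQ(b^y)-Q(X|B)$. With one label, $Q(X|B)=\delta=0$.
Otherwise merge two labels, say $1$ and $2$, by replacing $A_1,A_2$ with
$A_1+A_2$. This leaves $\rho_B$ and $q$ unchanged. Write $Q(X'|B)$ and
$\delta'$ for the quantities after merging, and set
\[
 R^\pm_y=|f_y^*(\xi_1\pm\xi_2)|^2+\sum_{x\ge3}|f_y^*\xi_x|^2 .
\]
Since $\xi_1\pm\xi_2\sim N(A_1+A_2)$, each of $R^+$ and $R^-$ has the law of
the intensity vector of the merged ensemble. The parallelogram law gives
\[
 R=\tfrac12(R^++R^-).
\]
By Lemma~\ref{lem:entropy},
\begin{align}
 Q(X|B)-Q(X'|B)
 &=\E\bigl[\eta(|R|)-\tfrac12\eta(|R^+|)-\tfrac12\eta(|R^-|)\bigr],
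 \label{eq:drop1}\\
 \delta-\delta'
 &=\E\bigl[H(R)-\tfrac12H(R^+)-\tfrac12H(R^-)\bigr].
 \label{eq:drop2}
\end{align}
Both brackets are nonnegative, by concavity of $\eta$ and by \eqref{eq:mid}.
Induction on the number of labels proves \eqref{eq:compare}.

For the equality statements, note that any pair of labels may be merged first.
Each bracket is also continuous in $(\xi_x)_x$. Its expectation is therefore
zero exactly when it vanishes for \emph{every} choice of vectors
$\xi_x\in\supp A_x$.

The bracket in \eqref{eq:drop1} vanishes exactly when
$|R^+|-|R^-|=4\operatorname{Re}\xi_1^*\xi_2$ is zero. Hence a merger preserves
$Q(X|B)$ exactly when the two supports are orthogonal. So $Q(X|B)=0$ forces
pairwise orthogonality. The converse follows by induction, because merging
preserves pairwise orthogonality.

Finally, suppose that $\delta=0$ and $b^y_1b^y_2>0$. Since $\delta'\ge0$, the
expectation in \eqref{eq:drop2} is zero. For $x=1,2$, the affine space
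\[
 V_x=\{v\in\supp A_x: f_y^*v=1\}
\]
is nonempty and has dimension $\operatorname{rank}A_x-1$. Substitute any
$\xi_1\in V_1$ and $\xi_2\in V_2$, with $\xi_x=0$ for $x\ge3$. Then $R_y^+=4$
and $R_y^-=0$, so the linear dependence required by \eqref{eq:mid} forces
$R^-=0$. As $|R^-|=\|\xi_1-\xi_2\|^2$, this says that $\xi_1=\xi_2$. Thus $V_1$
and $V_2$ are the same single point, and $A_1$ and $A_2$ are supported on the
line through it.
\end{proof}

\subsection{Averaging the posteriors and the sharp bound}\label{sec:guess}

One application of Jensen's inequality now introduces the error.

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
The case of one label is immediate, so let $n\ge2$. A uniformly random guess
shows that $e\le1-1/n$. An optimal POVM $\{E_x\}$ exists by compactness. The
spectral decompositions of its effects give a rank-one measurement $\{f_y\}$
and labels $j(y)$ with $E_x=\sum_{y:j(y)=x}f_yf_y^*$. Thus
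$\sum_yq_yb^y_{j(y)}=1-e$.

Draw $y$ with probability $q_y$. Let $\beta$ list the entries of $b^y$, with
$b^y_{j(y)}$ first and the others in uniformly random order. Then
$\E\beta=v_n(e)$. Proposition~\ref{prop:compare} and concavity of $Q$ give
\begin{equation}\label{eq:chain}
 0\le Q(X|B)\le\sum_yq_yQ(b^y)=\E Q(\beta)\le Q(\E\beta)=\Phi_n(e).
\end{equation}

\emph{Parts (i) and (ii).} Identical pure signals with prior $v_n(u)$, where
$0\le u\le1-1/n$, have $\pg=\max_xp_x=1-u$ and $Q(X|B)=\Phi_n(u)$. This proves
(i) and sufficiency in (ii). Conversely, let $e>0$ and $Q(X|B)=\Phi_n(e)$.
Strict concavity in \eqref{eq:chain} makes every $b^y$ a permutation of
$v_n(e)$, all of whose entries are positive. By
Proposition~\ref{prop:compare}, the signals all equal one pure state. Then
$b^y=p$, so $p$ is a permutation of $v_n(e)$.

\emph{Part (iii).} If $e=0$, then $Q(X|B)=0$ by \eqref{eq:chain}, since
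$\Phi_n(0)=0$. If $Q(X|B)=0$, the supports are pairwise orthogonal by
Proposition~\ref{prop:compare}. If they are pairwise orthogonal, projecting
onto them gives $e=0$.

\emph{Part (iv) and the rest of \eqref{eq:guess}.} Let $e>0$, and let $U$ be
the average of $Z_1,\dots,Z_{n-1}$. Comparing $\eta$ with its tangent at $Z$
gives, almost surely,
\[
 \eta\bigl((1-e)Z+eU\bigr)-\eta(Z)<e\,(Z-U)(1+\log Z).
\]
The left side has mean $\Phi_n(e)$ by Lemma~\ref{lem:gauss}. The right side has
mean $e\,\E[(Z-1)\log Z]=e$, by independence and integration by parts. Hence
$\Phi_n(e)<e$. Together with $\Phi_n(0)=0$ and $e\le-\log(1-e)$, this completes
\eqref{eq:guess}. Finally, \eqref{eq:def} gives
\[
 \Phi_2(u)=\frac{u^2\log u-(1-u)^2\log(1-u)}{1-2u}=u+o(u)
 \qquad(u\downarrow0).
\]
So the binary ensembles in (i), padded if desired with labels of prior zero,
exclude every $\alpha<1$.
\end{proof}

\subsection{Subadditivity from the same comparison}\label{sec:sa}

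Here the posteriors are averaged without reordering their entries.

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Work in an eigenbasis of $\rho_A$, and let $\sigma$ be the average of
$(D\otimes I)\rho_{AB}(D\otimes I)$ over all diagonal matrices $D$ with diagonal
entries $\pm1$. Then $\sigma$ is the joint state of an ensemble whose average
is $\rho_B$ and whose prior $p$ is the spectrum of $\rho_A$. Take any rank-one
measurement on this ensemble. Since $\sum_yq_yb^y=p$, concavity and
Proposition~\ref{prop:compare} give
\[
 Q(\rho_{AB})-Q(\rho_B)\le Q(\sigma)-Q(\rho_B)
 \le\sum_yq_yQ(b^y)\le Q(p)=Q(\rho_A).
\]

Suppose that equality holds throughout and $\rho_A$ is not pure. Strict
concavity gives $b^y=p$ for every $y$, and $p$ has at least two positive
entries. By Proposition~\ref{prop:compare}, the signals of positive prior all
equal one pure state, so $\rho_B$ is pure. Conversely, if one marginal is pure,
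then $\rho_{AB}=\rho_A\otimes\rho_B$ has the nonzero eigenvalues of the other
marginal, and equality holds.
\end{proof}

\section{Discussion}

Inequality \eqref{eq:mid} and the joint convexity used in \cite{patil} are both
forms of the log-sum inequality, so the two proofs rest on the same scalar
fact. The simplification lies in reaching that fact. Here the only functions
integrated in the comparison are continuous and have polynomial growth. Mixed
and singular signals therefore need no separate estimate, and equality can be
tested at chosen vectors. Because only two vectors are averaged at each step,
no classification of pure decompositions is required.

Equations \eqref{eq:drop1} and \eqref{eq:drop2} also show that neither gap in
\eqref{eq:compare} can increase when labels are merged, and they give the
decrease exactly. For example, take $A_1=A_2=I_2/4$ and measure in an
orthonormal basis. The ratio $R_1/|R|$ is independent of $|R|$, and its law is
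$\operatorname{Beta}(2,2)$ before merging and uniform afterwards. Thus
$\E H(R)$ falls from $7/12$ to $1/2$, which recovers the known deficit
$2Q(I_2/2)-Q(I_4/4)=1/12$ \cite{patil,zzm}.

We have not treated the stability, continuity, and determinant inequalities of
\cite{patil}, or the other Nichols--Wootters entropies studied in \cite{zzm}.

\end{document}
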